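\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,times}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=purple]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Rd}{\mathrm R^{\mathrm{det}}}
\newcommand{\Rr}{\mathrm R^{\mathrm{rand}}}
\newcommand{\vol}{\operatorname{vol}}
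\newcommand{\Ent}{\operatorname{Ent}}

\title{Contextual Search with Arbitrary Hypothesis Classes -\\ Optimal Regret under Binary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual search, a learner repeatedly guesses the value of an unknown function at an adversarial context. It pays the absolute error, but is told only whether the guess was too high. When the true value is revealed, a tree dimension is known to characterize the optimal regret of every hypothesis class. We give the missing counterpart for binary feedback, using the mistake offsets that Pour, Mansouri and Ben-David introduced for learning with multiple correct answers. For classes with finitely many values at each context, the optimal deterministic regret equals an offset dimension of binary trees, and no dimension of finite character can replace it. For arbitrary classes and randomized learners, we determine the regret within a factor of $O(\log^2T)$. For classes of linear dimension $d$ the factor is $O(\log^2 d)$, independently of the horizon. We also show that the optimal deterministic regret for $s$-sparse linear functions is $\Theta(\sqrt s\log d)$ when $s\le d^{1-\Omega(1)}$, improving on the bound $\tilde O(s^2)$.
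\end{abstract}

\section{Introduction}

In many prediction tasks only the direction of the error is observed. A seller who posts a price sees whether the item was bought, but not what the buyer would have paid. A physician learns that a dose was too high, but not by how much. Contextual search \cite{LLV18,PS18} models such tasks. In each round the learner sees a context $x$, guesses a number $p$, and loses $|p-h^*(x)|$, where $h^*$ is an unknown member of a known class $\cH$. Two feedback models have been studied:
\begin{itemize}
\item \emph{Full feedback}, where the value $h^*(x)$ is revealed; and
\item \emph{Binary feedback}, where the learner is told only whether $h^*(x)\ge p$.
\end{itemize}

Under full feedback, the optimal regret of every class is described by a parameter of binary trees \cite{ALMW95,LPS21,AHKKV23}. Binary feedback is the model that motivates the subject, yet to our knowledge no such description was known for it. Liu, Paes Leme and Schneider \cite{LPS21}, who introduced contextual search over general classes, prove an upper bound of $O(d^2)$ for classes of covering dimension $d$. This yields $\tilde O(s^2)$ for $s$-sparse linear functions. It does not apply to classes without finite uniform covers, and it is not matched by a lower bound for each class. We address the question that remains: \emph{what is the optimal regret of a given class under binary feedback?}

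The obstacle is that the learner never sees its own loss. Pour, Mansouri and Ben-David \cite{PMB26} met the same obstacle in learning with multiple correct answers. Their idea is to attach to each hypothesis an \emph{offset}, the number of mistakes the learner has made if that hypothesis is the true one, and to define a Littlestone-type dimension for a class together with its offsets. We carry this idea over to contextual search. Here the trees can be taken to be binary, although the learner has a continuum of guesses. Upper bounds then follow by examining one random path in a tree.

\paragraph{Our Contributions.} We formalize the problem in Section~\ref{sec:setup} and define the parameters in Section~\ref{sec:param}.
\begin{itemize}[leftmargin=*]
\item {\bf An exact characterization.} We introduce the search dimension $\SD_T(\cH)$. It equals the optimal deterministic regret, at every horizon $T$, for every class that takes finitely many values at each context (Theorem~\ref{thm:exact}).
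\item {\bf No dimension of the usual kind exists.} Even for three-valued classes, bounded deterministic regret is not characterized by any dimension of finite character, and the regret can diverge arbitrarily slowly (Theorem~\ref{thm:graphs}). \emph{Under full feedback, by contrast, the regret of a three-valued class is bounded or linear according to its Littlestone dimension.}
\item {\bf The regret of every class.} Let $W_T(\cH)=\sup_{\gamma>0}\gamma\min\{\fat_\gamma(\cH),T\}$, where $\fat_\gamma$ is the sequential fat-shattering dimension.
\begin{itemize}
\item {\bf Arbitrary classes.} The optimal deterministic and randomized regrets both lie between $W_T/10$ and $O((1+W_T)\log^2T)$ (Theorem~\ref{thm:general}). The factor $\log^2T$ is optimal for deterministic learners, and optimal up to $\log\log T$ for randomized ones (Theorem~\ref{thm:tight}).
\item {\bf Linear classes.} If $\cH$ spans a space of dimension $d$, then $\log^2T$ can be replaced by $\log^2d$ (Theorem~\ref{thm:linear}). This covers every set of parameters, convex or not, and every set of contexts.
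\item {\bf Sparse classes.} For $s$-sparse linear functions and $T\ge d$, the optimal deterministic regret lies between $\Omega(\sqrt s\log(2d/s))$ and $O(\sqrt s\log d)$ (Theorem~\ref{thm:sparse}).
\end{itemize}
\end{itemize}

\begin{remark}
The exact characterization concerns deterministic learners, and Theorem~\ref{thm:graphs} shows that it fails for randomized ones. For those we determine the regret only up to the stated logarithmic factors. We make no claim of computational efficiency.
\end{remark}

\subsection{Related Works}

For linear functions in dimension $d$, regret polynomial in $d$ and independent of $T$ was obtained in \cite{PS18} and improved to $O(d\log d)$ in \cite{LPS21}. Sakaue \cite{Sak26} recently revisited the linear problem through minimax-optimal small-loss bounds, and we claim nothing new for the full Euclidean ball. Lipschitz functions are treated in \cite{MPS18}.

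Joshi et al.\ \cite{Jos25} showed that a finite class can be learned from correct demonstrations with $\log|\cH|$ unobserved mistakes. The offset dimension of \cite{PMB26} extends this to infinite classes, and our Algorithm~\ref{alg:soa} is modeled on their Standard Optimal Algorithm. Dewasurendra \cite{Dew26} obtains horizon-free bounds for real-valued reward classes by using tolerant tests at all scales at once. Our upper bounds share this multiscale structure. Uniform covers alone, however, give a bound linear in $s$ for sparse functions.

Several other tools are borrowed. The random path argument follows Spencer's analysis of the tenure game \cite{Spe94}. The experts of Lemma~\ref{lem:experts} come from \cite{BPS09,RST15}, and the inflated volume in Lemma~\ref{lem:linear} is the Steiner potential of \cite{LPS21}. Finite character was defined in \cite{BHMSY19}.

\section{Learning Setup}\label{sec:setup}

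Fix a nonempty class $\cH\subseteq[-1,1]^{\cX}$ and a horizon $T$, both known to the learner. The adversary selects a target $h^*\in\cH$ and contexts $x_1,\dots,x_T\in\cX$. In round $t$ the learner sees $x_t$ and guesses $p_t\in\bR$. It then receives the feedback $+$ if $h^*(x_t)\ge p_t$, and $-$ otherwise.

\begin{definition}[Optimal Regret]
The optimal randomized regret is
\[
\Rr_T(\cH):=\inf_{\mathcal A}\ \sup_{h^*\in\cH,\ x_1,\dots,x_T}\ \E\Big[\sum_{t=1}^T|p_t-h^*(x_t)|\Big],
\]
where $\mathcal A$ ranges over randomized learners. The optimal deterministic regret $\Rd_T(\cH)$ is the same infimum over deterministic learners.
\end{definition}

We call $\cH$ \emph{discrete} if $\{h(x):h\in\cH\}$ is finite for every $x$. Finite classes are discrete, and so are arbitrary classes with values on a grid.

\textbf{Notations.} Logarithms are to base $2$, and implicit constants are absolute unless stated otherwise. We write $\sigma_{<t}=(\sigma_1,\dots,\sigma_{t-1})$. The \emph{product} of several classes is defined on the disjoint union of their domains, and a member of it chooses one hypothesis from each factor.

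\subsection{A Comparison with Multiple Correct Answers}

The following example shows how unobserved mistakes arise in contextual search.

\begin{example}
Suppose the possible values at $x$ are $-1$, $0$ and $1$, and let $\delta>0$ be tiny. If the true value is $0$, then both $\delta$ and $-\delta$ are essentially correct answers. A learner that guesses $\delta$ and receives $-$ has excluded the value $1$. It cannot tell whether it lost $\delta$ or $1+\delta$. The set of consistent hypotheses therefore does not describe the state of the game: we must also record what has been lost against each of them.
\end{example}

\section{Combinatorial Parameters}\label{sec:param}

A \emph{search tree} of depth $n$ is a complete binary tree whose internal nodes are labeled by pairs in $\cX\times\bR$. A path is a sequence $\sigma\in\{-1,+1\}^n$, and $(x_t,\theta_t)$ denotes the label of the node reached by $\sigma_{<t}$. A hypothesis $h$ \emph{follows} $\sigma$ if
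\[
\sigma_t\,(h(x_t)-\theta_t)\ge0\qquad\text{for all }t\le n .
\]
Its \emph{margin} in round $t$ is $|h(x_t)-\theta_t|$. A hypothesis with margin $0$ may take either branch.

\begin{definition}[Sequential Fat-Shattering Dimension \cite{RST15}]
For $\gamma>0$, $\fat_\gamma(\cH)$ is the supremum of the depths of search trees in which every path is followed by some $h\in\cH$ with all margins at least $\gamma$. We set
\[
W_T(\cH):=\sup_{\gamma>0}\gamma\min\{\fat_\gamma(\cH),T\},\qquad W(\cH):=\sup_TW_T(\cH).
\]
\end{definition}

In the next definition only the sum of the margins matters. The rounds in which it is collected may depend on the whole path.

\begin{definition}[Search Dimension]
For $V\subseteq\cH$ and a bounded \emph{offset function} $\mu:\cH\to\bR$, let
\[
\SD_n(V,\mu):=\sup_{\text{trees of depth }n}\ \min_{\sigma}\ \sup_{h\in V\text{ following }\sigma}\Big(\mu(h)+\sum_{t=1}^n|h(x_t)-\theta_t|\Big),
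\]
with $\sup\emptyset=-\infty$. We write $\SD_\infty:=\sup_n\SD_n$ and $\SD_n(\cH):=\SD_n(\cH,0)$.
\end{definition}

For a label $(x,\theta)$, let $V^{\pm}_{x,\theta}:=\{h\in V:\pm(h(x)-\theta)\ge0\}$ and $\mu_{x,\theta}(h):=\mu(h)+|h(x)-\theta|$.

\begin{claim}\label{claim:basic}
Let $V$ be nonempty.
\begin{enumerate}[label=(\roman*)]
\item $\SD_n(V,\mu)$ is nondecreasing in $n$, and $\sup_V\mu\le\SD_n(V,\mu)\le\sup_V\mu+2n$.
\item For all $x$, $\theta$ and $1\le n\le\infty$,
\[
\min\{\SD_{n-1}(V^+_{x,\theta},\mu_{x,\theta}),\ \SD_{n-1}(V^-_{x,\theta},\mu_{x,\theta})\}\le\SD_n(V,\mu).
\]
\end{enumerate}
\end{claim}
\begin{proof}
We have $\SD_0(V,\mu)=\sup_V\mu$. To deepen a tree, take for each path a hypothesis $h$ that nearly attains the inner supremum, and append a node $(x,h(x))$. Then $h$ follows both extensions. If every path is followed, all thresholds lie in $[-1,1]$, so all margins are at most $2$. This proves (i). For (ii), join two trees under a root labeled $(x,\theta)$. The case $n=\infty$ follows by monotonicity.
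\end{proof}

In particular $\SD_T(\cH)\ge W_T(\cH)$. Attaching a tree for $\cH'$ below each leaf of a tree for $\cH$ also gives
\begin{equation}\label{eq:product}
\SD_{m+n}(\cH\times\cH')\ge\SD_m(\cH)+\SD_n(\cH').
\end{equation}

\section{A Characterization of Deterministic Contextual Search}

\begin{theorem}\label{thm:exact}
For every class $\cH$ and every $T$ we have $\Rd_T(\cH)\ge\SD_T(\cH)$. If $\cH$ is discrete, then
\[
\Rd_T(\cH)=\SD_T(\cH).
\]
In that case, for each $\xi>0$, a single deterministic learner has total loss at most $\SD_\infty(\cH)+\xi$ on all infinite sequences.
\end{theorem}

Other classes are handled by rounding. For $\eta=2^{-J}$ with $J\in\bN$, let $h_\eta:=\eta\lfloor h/\eta\rfloor$ and $\cH_\eta:=\{h_\eta:h\in\cH\}$.

\begin{corollary}\label{cor:round}
For every class $\cH$ we have $\Rd_T(\cH)\le\SD_T(\cH_\eta)+2\eta T$.
\end{corollary}
\begin{proof}
Run a learner for $\cH_\eta$, and replace its guess $p$ by $p'=\eta\lceil p/\eta\rceil$. Since $h(x)\ge p'$ if and only if $h_\eta(x)\ge p$, the feedback is the one this learner expects. Each loss changes by at most $2\eta$.
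\end{proof}

\begin{algorithm}[tb]
\caption{Standard Optimal Algorithm for Contextual Search}\label{alg:soa}
\begin{algorithmic}[1]
\Require Discrete class $\cH$, horizon $T$, accuracy $\xi>0$.
\State Set $V=\cH$ and $\mu\equiv0$.
\For{$t=1$ \textbf{to} $T$}
\State Receive $x=x_t$ and let $D=\SD_{T-t+1}(V,\mu)$.
\State Let $a(\theta)=\SD_{T-t}(V^+_{x,\theta},\mu_{x,\theta})$ and $\theta^*=\inf\{\theta:a(\theta)\le D\}$.
\State Pick $\delta\in(0,\xi2^{-t}]$ such that no $h\in\cH$ has $0<|h(x)-\theta^*|\le\delta$.
\State Guess $p=\theta^*-\delta$ if $a(\theta^*)\le D$, and $p=\theta^*+\delta$ otherwise.
\State Remove from $V$ the hypotheses that contradict the feedback, and replace $\mu$ by $\mu_{x,p}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent{\bf Proof of Theorem~\ref{thm:exact}.}

\textbf{Lower bound:} Fix a deterministic learner and a tree of depth $T$. At the node $(x_t,\theta_t)$, present $x_t$. If $p_t\le\theta_t$, answer $+$ and set $\sigma_t=+1$. Otherwise answer $-$ and set $\sigma_t=-1$. Any $h$ that follows the resulting path satisfies $p_t\le\theta_t\le h(x_t)$ in the first case and $h(x_t)\le\theta_t<p_t$ in the second. So the target $h$ produces exactly this feedback, and in each round the loss is at least the margin.

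\textbf{Upper bound:} We show that round $t$ of Algorithm~\ref{alg:soa} increases $D$ by at most $\delta$. Let $b(\theta)=\SD_{T-t}(V^-_{x,\theta},\mu_{x,\theta})$. By Claim~\ref{claim:basic}(ii),
\begin{equation}\label{eq:ab}
\min\{a(\theta),b(\theta)\}\le D\qquad\text{for all }\theta.
\end{equation}
Raising $\theta$ shrinks $V^+_{x,\theta}$ and lowers the offsets on it, so $a$ is nonincreasing. It equals $-\infty$ for $\theta>1$, and by Claim~\ref{claim:basic}(i) it tends to $+\infty$ as $\theta\to-\infty$. Hence $\theta^*$ is finite. We have $a\le D$ to the right of $\theta^*$, and by \eqref{eq:ab} we have $b\le D$ to its left. The number $\delta$ exists because $\cH$ is discrete.

Suppose $a(\theta^*)\le D$, so that $p=\theta^*-\delta$. After feedback $-$, the new dimension is $b(p)\le D$. After feedback $+$, the new class is $V^+_{x,\theta^*}$, and on it $\mu_{x,p}=\mu_{x,\theta^*}+\delta$. The new dimension is then $a(\theta^*)+\delta\le D+\delta$.

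Otherwise $b(\theta^*)\le D$ by \eqref{eq:ab}, and $p=\theta^*+\delta$. In the same way, the new dimension is $a(p)\le D$ after feedback $+$, and $b(\theta^*)+\delta\le D+\delta$ after feedback $-$.

The target is never removed from $V$, and $\mu(h^*)$ is the loss so far. By Claim~\ref{claim:basic}(i) this loss is at most the current dimension, and hence at most $\SD_T(\cH)+\xi$. Since $\xi$ is arbitrary, the equality follows. If $\SD_\infty(\cH)$ is finite, the same proof applies with $\SD_\infty$ used in every round. \hfill\qed

\section{Regret Bounds for General Classes}\label{sec:bounds}

We first exhibit classes for which the search dimension is much larger than $W_T$. We then show that the gap is never more than $O(\log^2T)$, and that for linear classes it does not depend on $T$.

\subsection{A First Example: Classes Defined by Graphs}

Let $G$ be a simple graph with oriented edges. The class $\cH_G$ has the edges as contexts and one hypothesis $h_v$ for each vertex $v$. We set $h_v(e)=1$ if $v$ is the head of $e$, $h_v(e)=-1$ if $v$ is its tail, and $h_v(e)=0$ otherwise.

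A nonzero value identifies the hypothesis, so under full feedback the regret is at most $1$. Likewise $\fat_\gamma(\cH_G)\le1$ for all $\gamma>0$, because at the root of a shattered tree one branch excludes the value $0$. Under binary feedback, however, the adversary can run a knockout tournament.

\begin{lemma}\label{lem:tournament}
If $G$ has $m$ vertices and independence number $\alpha\le2^{-k}m$, then $\SD_m(\cH_G)\ge k$. In particular, this holds for the complete graph on $m=2^k$ vertices.
\end{lemma}
\begin{proof}
At a node $(e,0)$, each branch excludes one endpoint of $e$. It gives margin $1$ to the other endpoint, the \emph{winner}, and margin $0$ to all remaining vertices. Start with the pool of all vertices. In each of $k$ stages, present the edges of a maximal matching inside the pool, and let the winners form the next pool.

The unmatched vertices are independent, so the pool sizes satisfy $m_{i+1}+\alpha\ge(m_i+\alpha)/2$. Hence $m_k\ge2^{-k}(m+\alpha)-\alpha>0$. A vertex $v$ of the last pool follows the path with total margin $k$. Each round excludes a new vertex, so there are fewer than $m$ rounds. Extend the path to depth $m$ by nodes $(e,h_v(e))$.
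\end{proof}

Following \cite{BHMSY19}, a dimension $\mathrm D$ has \emph{finite character} if for each $r\in\bN$ there are $k\in\bN$ and a set $\mathcal P$ of $k\times k$ matrices with the following property: $\mathrm D(\cH)\ge r$ if and only if $(h_i(x_j))_{i,j\le k}\in\mathcal P$ for some $h_1,\dots,h_k\in\cH$ and $x_1,\dots,x_k\in\cX$. The VC dimension, the Littlestone dimension and each $\fat_\gamma$ are examples. The next theorem is proved in Appendix~\ref{app:graphs}.

\begin{theorem}\label{thm:graphs}
Every graph $G$ satisfies $\Rr_T(\cH_G)\le2$ for all $T$. For deterministic learners the following hold.
\begin{enumerate}[label=(\roman*)]
\item For the countably infinite complete graph, $\Rd_T(\cH_G)=\Theta(\log T)$.
\item For every nondecreasing unbounded $g:\bN\to\bR$, some graph $G$ has $\Rd_T(\cH_G)\to\infty$ and $\Rd_T(\cH_G)\le\max\{2,g(T)\}$ for all $T$.
\item No dimension of finite character is finite on exactly those $\{-1,0,1\}$-valued classes for which $\sup_T\Rd_T<\infty$.
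\end{enumerate}
\end{theorem}

\subsection{Regret of Arbitrary Classes}

\begin{theorem}\label{thm:general}
For every class $\cH$ and every $T\ge2$,
\[
\tfrac1{10}W_T(\cH)\le\Rr_T(\cH)\le\Rd_T(\cH)\le O\big((1+W_T(\cH))\log^2T\big).
\]
\end{theorem}

For instance, if $\fat_\gamma(\cH)$ is of order $\gamma^{-q}$ with $q\ge1$, the optimal regret is $\tilde\Theta(T^{1-1/q})$. The lower bound needs some care, because the feedback on a fixed target can leak information about later contexts. We prove it in Appendix~\ref{app:lower}.

For the upper bound, an \emph{expert} is a map that predicts a number in round $t$ from the contexts $x_1,\dots,x_t$ alone. A family of experts \emph{$\gamma$-tracks $\cH$ for $n$ rounds} if for all $h\in\cH$ and $x_1,\dots,x_n$, some expert in it is within $\gamma$ of $h(x_t)$ in every round. Let $N_n(\gamma)$ be the least size of such a family, and let
\[
S_n(\cH):=\sum_{j=0}^{\lceil\log n\rceil}2^{-j}\min\{n,\log N_n(2^{-j})\}.
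\]
The next lemma is essentially due to \cite{RST15}. We include a proof in Appendix~\ref{app:experts}.

\begin{lemma}\label{lem:experts}
For $\gamma\in(0,1]$ we have $N_n(\gamma)\le(1+5n/\gamma)^{\fat_{\gamma/2}(\cH)}$. Consequently $S_n(\cH)=O(W_n(\cH)\log^2n)$ for $n\ge2$.
\end{lemma}

By Corollary~\ref{cor:round}, it suffices to find one good path in each tree. Fix $\eta=2^{-J}$ and a search tree of depth $T$ in which every path is followed by a member of $\cH_\eta$; other trees do not contribute to $\SD_T(\cH_\eta)$. Call $h\in\cH$ \emph{alive} on $\sigma$ if $h_\eta$ follows $\sigma$. By the margins of $h$ we now mean those of $h_\eta$. They are at most $2$.

\begin{lemma}\label{lem:path}
Let $\sigma$ be a uniformly random path. Suppose at most $n$ rounds are selected, and that the selection of round $t$ depends only on $\sigma_{<t}$. Let $\gamma\ge\eta$ and $k\in\bN$. With probability at least $1-2^{-k}$, every alive hypothesis has margin above $4\gamma$ in at most $\log N_n(\gamma)+k$ selected rounds.
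\end{lemma}
\begin{proof}
We may assume that $N_n(\gamma)$ is finite. Run a smallest tracking family on the selected contexts. Say that an expert \emph{bets} in a selected round $t$ if its prediction $e_t$ satisfies $|e_t-\theta_t|>2\gamma$. It \emph{wins} the bet if $\sigma_t$ is the sign of $e_t-\theta_t$. Both the decision to bet and this sign depend only on $\sigma_{<t}$. So an expert makes at least $M$ bets and wins the first $M$ of them with probability at most $2^{-M}$. For $M=\lceil\log N_n(\gamma)\rceil+k$, with probability at least $1-2^{-k}$ no expert does so.

Now let $h$ be alive, and take an expert that tracks it. Then $|e_t-h_\eta(x_t)|\le2\gamma$ in all selected rounds. Whenever this expert bets, $h_\eta(x_t)$ lies strictly on the same side of $\theta_t$ as $e_t$, so the bet is won. It also bets in every selected round with margin above $4\gamma$. There are thus at most $M-1$ such rounds.
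\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:general}]
Take $J=\lceil\log T\rceil$ and select all rounds. Apply Lemma~\ref{lem:path} with $\gamma=2^{-j}$ and $k=j+2$ for $j=0,\dots,J$. The failure probabilities sum to less than $1/2$, so some path satisfies all the conclusions. A margin above $4\eta$ lies in $(4\cdot2^{-j},8\cdot2^{-j}]$ for some $j\le J$. On this path every alive hypothesis therefore has total margin at most
\begin{equation}\label{eq:sum}
4\eta T+8\sum_{j=0}^J2^{-j}\min\{T,\ \log N_T(2^{-j})+j+2\}.
\end{equation}
By Corollary~\ref{cor:round},
\begin{equation}\label{eq:S}
\Rd_T(\cH)=O(1+S_T(\cH)),
\end{equation}
and Lemma~\ref{lem:experts} finishes the proof.
\end{proof}

The lower bound of Theorem~\ref{thm:general} is attained up to a constant by $\{-1,1\}$-valued classes. There a guess just inside $(-1,1)$ reveals the value, so Littlestone's algorithm \cite{Lit88} gives $\Rd_T\le2W_T$. The upper bound is attained too, as we show in Appendix~\ref{app:tight}.

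\begin{theorem}\label{thm:tight}
Each of the following holds for infinitely many $T$, for some finite class $\cH$ with $W(\cH)\le2$ that spans a space of dimension at most $T$:
\[
\text{(i)}\ \ \Rd_T(\cH)\ge\tfrac14\log^2T;\qquad\qquad\text{(ii)}\ \ \Rr_T(\cH)=\Omega\big(\log^2T/\log\log T\big).
\]
\end{theorem}

\subsection{Horizon-Free Regret of Linear Classes}

\begin{theorem}\label{thm:linear}
If $\cH$ spans a vector space of dimension at most $d$, where $d\ge2$, then
\[
\tfrac1{10}W(\cH)\le\sup_T\Rr_T(\cH)\le\sup_T\Rd_T(\cH)\le O\big((1+W(\cH))\log^2d\big).
\]
\end{theorem}

The theorem follows from Theorem~\ref{thm:general}, Lemma~\ref{lem:experts} and the next lemma. The point is that on a random path only $O(d\log d)$ rounds can carry a large margin, and each of them can be recognized when it arrives.

\begin{lemma}\label{lem:linear}
Under the same assumption, $\Rd_T(\cH)=O(\log d+S_n(\cH))$ for every $T$, where $n=\lceil15d\log d\rceil$.
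\end{lemma}
\begin{proof}
We may assume that the span of $\cH$ is nonzero. Let $B$ be its unit ball in the supremum norm. Choose $\eta=2^{-J}\le\min\{1/T,1/(16d^2)\}$, and fix a tree as before Lemma~\ref{lem:path}. Define
\[
K_t:=\{f\in B:\ \sigma_u(f(x_u)-\theta_u)\ge-\eta\ \text{ for all }u<t\}.
\]
This compact convex set depends only on $\sigma_{<t}$. It contains every hypothesis that is alive on an extension of $\sigma_{<t}$, so it is nonempty. Call round $t$ \emph{wide} if the interval $\{f(x_t):f\in K_t\}$ has length at least $1/d$.

\textbf{Large margins occur only in wide rounds.} Both branches at round $t$ are followed. The interval above therefore contains a point that is at least $\theta_t$ and a point that is at most $\theta_t+\eta$. If the round is not wide, every alive hypothesis has margin at most $1/d+\eta\le2/d$.

\textbf{There are few wide rounds.} Let $z=1/(8d^2)$ and $L_t=K_t+zB$. The two possibilities for $L_{t+1}$ are contained in $L_t$, and they overlap only in the slab $|f(x_t)-\theta_t|\le\eta+z$. This slab has width at most $1/(2d^2)$.

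A convex body of width $w$ in a given direction contains, over each section across that direction, two cones of total height $w$. Hence a slab of width $w'$ holds at most a fraction $dw'/w$ of its volume. In a wide round this fraction is at most $1/2$, and so
\[
\E[\vol L_{t+1}\mid\sigma_{<t}]\le\tfrac34\vol L_t .
\]
If $Y$ is the number of wide rounds, it follows that $\E[(4/3)^Y\vol L_{T+1}]\le\vol L_1$. Now $L_1=(1+z)B$, while $L_{T+1}$ contains a translate of $zB$. Therefore
\[
\Pr[Y>n]\le(1+1/z)^d(3/4)^n\le1/4 .
\]

\textbf{Summing over scales.} Apply Lemma~\ref{lem:path} with $\gamma=2^{-j}$ and $k=j+2$ for $j=0,\dots,J$. If $\gamma\ge1/(2d)$, select the first $n$ wide rounds. When $Y\le n$, these include all rounds with margin above $4\gamma$. If $\gamma<1/(2d)$, select all rounds, and note that a $\gamma$-net of $B$ gives $N_T(\gamma)\le(3/\gamma)^d$.

With probability at least $1/4$, we have $Y\le n$ and all the conclusions hold. On such a path, as in \eqref{eq:sum}, every alive hypothesis has total margin
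\[
O\Big(1+S_n(\cH)+\sum_{j>\log(2d)}2^{-j}dj\Big)=O(\log d+S_n(\cH)).
\]
Corollary~\ref{cor:round} completes the proof.
\end{proof}

Finally, let $\cX$ be the Euclidean unit ball of $\bR^d$, with $d\ge2$. Let $\cH_{s,d}$ consist of the maps $x\mapsto\langle w,x\rangle$, where $\|w\|_2\le1$ and $w$ has at most $s$ nonzero coordinates.

\begin{theorem}\label{thm:sparse}
For all $1\le s\le d\le T$,
\[
\Omega\big(\sqrt s\log(2d/s)\big)\le\Rd_T(\cH_{s,d})\le O\big(\sqrt s\log d\big),\qquad\Rr_T(\cH_{s,d})\ge\sqrt s/10 .
\]
\end{theorem}
\begin{proof}
Suppose a tree of depth $m$ is shattered with margin $\gamma$ by vectors $w_\sigma$. For a uniformly random path,
\[
m\gamma\le\E\sum_t\sigma_t(\langle w_\sigma,x_t\rangle-\theta_t)\le\E\Big\|\sum_t\sigma_tx_t\Big\|_2\le\sqrt m .
\]
Thus $\fat_\gamma\le\gamma^{-2}$. Taking a net on each support also gives $N_n(\gamma)\le(3d/\gamma)^s$. For $n=\lceil15d\log d\rceil$, these two facts and Lemma~\ref{lem:experts} yield
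\[
S_n=O(\log d)\sum_{j\ge0}2^{-j}\min\{4^j,s\}=O(\sqrt s\log d).
\]
Lemma~\ref{lem:linear} now gives the upper bound.

The basis vectors $e_1,\dots,e_s$ are shattered with margin $1/\sqrt s$, so $W_T\ge\sqrt s$. By Theorem~\ref{thm:general}, both regrets are at least $\sqrt s/10$. Next let $k=\lfloor\log(d/s)\rfloor$, assume $k\ge1$, and take $s$ disjoint blocks of $2^k$ coordinates. Consider the vectors with one entry $1/\sqrt s$ in each block, and the contexts $(e_u-e_v)/\sqrt2$ with $u<v$ in a common block. They form a product of $s$ complete-graph classes, each scaled by $1/\sqrt{2s}$. Lemma~\ref{lem:tournament}, \eqref{eq:product} and Theorem~\ref{thm:exact} give $\Rd_T\ge k\sqrt{s/2}$.
\end{proof}

\section{Conclusion}

We treated contextual search as a problem of unobserved mistakes. Offsets gave an exact formula for the deterministic regret of discrete classes. That formula in turn determined the regret of every class up to logarithmic factors, with no dependence on the horizon for linear classes.

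Two questions remain. We do not know how to characterize the randomized regret up to a constant factor, or even whether randomized learners need the factor $\log d$ for sparse functions. We also do not know whether the bound $O(\sqrt s\log d)$ can be attained in polynomial time.

\appendix
\section{Missing Proofs from Section~\ref{sec:bounds}}

\subsection{Proof of Theorem~\ref{thm:graphs}: Graph Classes}\label{app:graphs}

\textbf{Testing learners.} Fix $\xi\in(0,1)$. To \emph{test} an endpoint $u$ of the edge $e$ presented in round $t$, guess $\xi2^{-t}h_u(e)$. The feedback reveals whether the target is $h_u$. A testing learner tests an endpoint in every round until it has found the target, and guesses exactly from then on. Its loss against $h_v$ is at most $\xi$ plus the number of rounds that present an edge at $v$, up to and including the first test of $v$.

If the endpoint is chosen by a fair coin, this number has expectation at most $2$. Hence $\Rr_T\le2$. A deterministic learner can test one endpoint when an edge first appears, and the other endpoint when it reappears. Its loss against $h_v$ is then at most
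\begin{equation}\label{eq:test}
\xi+1+\#\{\text{presented edges at $v$ whose other endpoint is tested first}\}.
\end{equation}
In a forest, root each component and test the parent first. This gives $\Rd_T\le2$ for every forest.

\textbf{(i).} The lower bound follows from Lemma~\ref{lem:tournament} and Theorem~\ref{thm:exact}. Since $\fat_\gamma\le1$, Lemma~\ref{lem:experts} gives $S_T=O(\log T)$, and \eqref{eq:S} gives the upper bound.

\medskip
For the other two parts we use the following result of \cite{Ram88}. For each prime $q\equiv1\pmod4$, there are finite $(q+1)$-regular graphs of arbitrarily large girth in which every independent set contains at most a fraction $2\sqrt q/(q+1)$ of the vertices. By Lemma~\ref{lem:tournament}, for each $i$ there is thus a degree $\Delta_i$ such that some $\Delta_i$-regular graphs $G_i$ of arbitrarily large girth have $\SD_\infty(\cH_{G_i})\ge i$. Any disjoint union $G=\bigsqcup_iG_i$ of such graphs has $\Rd_T(\cH_G)\to\infty$.

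\textbf{(ii).} Choose $T_i$ with $g(T_i)\ge\Delta_i+1$, and choose $G_i$ with girth above $2^{T_i+2}$. Fix $T$. In a component with $T_i<T$, test either endpoint first. For targets in that component, \eqref{eq:test} is at most $\xi+g(T)$.

In the remaining components, give each presented edge an \emph{anchor}, measuring distances between edges in the line graph. If the edge of round $t$ is within distance $2^{T-t}$ of an earlier edge, it inherits the anchor of that edge. Otherwise it is its own anchor. By induction and the triangle inequality, after round $t$ any two edges with different anchors are at distance more than $2^{T-t}$. So presented edges with a common vertex have the same anchor.

Every presented edge is at distance less than $2^T$ from its anchor. Its endpoints thus lie in the ball of radius $2^T$ around the head $r$ of the anchor, and by the girth bound this ball induces a tree. Test first the endpoint that is nearer to $r$. At most one edge at $v$ is then counted in \eqref{eq:test}, and the loss is at most $\xi+2$. Let $\xi\to0$.

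\textbf{(iii).} Suppose $\mathrm D$ is such a dimension. Let $F$ be the disjoint union of all finite oriented forests. Its regret is bounded, so $\mathrm D(\cH_F)<r$ for some $r$. Let $k$ and $\mathcal P$ correspond to $r$, and take $G=\bigsqcup_iG_i$ with all girths above $k$. Then $\mathrm D(\cH_G)=\infty$, so some $k$ vertices and $k$ edges of $G$ give a matrix in $\mathcal P$. These edges contain no cycle. The same matrix therefore occurs in $\cH_F$, which contradicts $\mathrm D(\cH_F)<r$. \hfill\qed

\subsection{Proof of Lemma~\ref{lem:experts}: Tracking Experts}\label{app:experts}

Assume that $D=\fat_{\gamma/2}(\cH)$ is finite. Cover $[-1,1]$ by at most $5/\gamma$ consecutive half-open cells of length $\gamma/2$. Given $V\subseteq\cH$ and $x$, call a cell $I$ \emph{full} if $\{h\in V:h(x)\in I\}$ is nonempty and has the same $\fat_{\gamma/2}$ as $V$. Two full cells cannot have two or more cells between them, since the midpoint of the gap would be the threshold at the root of a deeper shattered tree. So the full cells lie in an interval of length $3\gamma/2$.

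An expert is specified by a list of at most $D$ rounds, with a cell for each. It starts with $V=\cH$. In a listed round it predicts the midpoint of the listed cell, and restricts $V$ to that cell. In any other round it predicts the midpoint of the shortest interval containing the full cells, or $0$ if there are none. There are at most $(1+5n/\gamma)^D$ experts.

Given $h$ and a sequence of contexts, list those rounds in which the cell of $h(x_t)$ is not full, together with that cell. Each such round keeps $h$ in $V$ and lowers the dimension of $V$, so at most $D$ rounds are listed. This expert is always within $\gamma$ of $h$.

It follows that each term of $S_n$ is at most $2W_n\log(1+10n^2)$, which gives the second statement. \hfill\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:general}}\label{app:lower}

Let $n=\min\{\fat_\gamma(\cH),T\}$. Take a tree of depth $n$ in which each path $\sigma$ is followed by a hypothesis $h_\sigma$ with all margins at least $\gamma$. Draw $\sigma$ uniformly, and independently draw fair bits $c=(c_1,\dots,c_n)$. The target is $h_\sigma$. Present, in order, the contexts $x_t$ with $c_t=1$, and fill any remaining rounds arbitrarily. It suffices to bound the expected loss of a deterministic learner on this random input.

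Let $Z_t$ be the feedback on $x_t$ if $c_t=1$, and a constant otherwise. Let $Q_t=(c_{<t},\sigma_{<t},Z_{<t})$. By the chain rule for Shannon entropy,
\[
n\le\Ent(\sigma,Z\mid c)\le\sum_{t=1}^n\big(\Ent(\sigma_t\mid Q_t)+\Ent(Z_t\mid c_t)\big)\le\sum_{t=1}^n\Ent(\sigma_t\mid Q_t)+\frac n2 .
\]
Let $\pi_t$ be the smaller of the two conditional probabilities of $\sigma_t$ given $Q_t$. The binary entropy function is concave and increasing on $[0,1/2]$, and it is below $1/2$ at $1/10$. Hence $\sum_t\E\pi_t\ge n/10$.

The bit $c_t$ is independent of $(\sigma,Q_t)$. If $c_t=1$, the guess on $x_t$ is determined by $Q_t$. The true value is at least $\theta_t+\gamma$ or at most $\theta_t-\gamma$, according to $\sigma_t$. So the conditional expected loss is at least $2\gamma\pi_t$. The total expected loss is at least $\gamma\sum_t\E\pi_t\ge\gamma n/10$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:tight}: The Logarithmic Factors}\label{app:tight}

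For a class $\mathcal G$ and $k\ge1$, let $\mathcal G^{(k)}$ be the product, over $j=0,\dots,k-1$, of $2^j$ copies of $\mathcal G$ scaled by $2^{-j}$. There are fewer than $2^k$ copies, and their scales sum to $k$. At most $2/\gamma$ of them have scale at least $\gamma$.

\textbf{(i).} Let $\cH=\cH_G^{(k)}$, where $G$ is the complete graph on $2^k$ vertices, and let $T=4^k$. The span of $\cH$ has dimension at most $T$. Lemma~\ref{lem:tournament}, \eqref{eq:product} and Theorem~\ref{thm:exact} give $\Rd_T\ge k^2$.

In a tree shattered with margin $\gamma$, every context belongs to a copy of scale at least $\gamma$. At each node take a branch that excludes the value $0$. This determines the hypothesis in that copy, so the copy cannot occur again on the path. Hence $\fat_\gamma\le2/\gamma$ and $W\le2$.

\textbf{(ii).} We hide one large value among many small decoys. Let $L\ge2$ be an integer, and set $k=\lceil L\log L\rceil$, $A=64kL^2$ and $m=A^L$. For $\ell\in[L]$ let
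\[
w_\ell=A^{\ell-1}/m,\qquad\delta_\ell=Lw_\ell\le1/2 .
\]
The class $\mathcal G$ has contexts $(\ell,u)\in[L]\times[m]$. A hypothesis consists of a \emph{champion} $v\in[m]$ and \emph{heights} $g_u\in\{0,\dots,L\}$ with $g_v=L$. Its value at $(\ell,u)$ is $1$ if $u=v$, and $\delta_\ell\mathbf 1[g_u\ge\ell]$ otherwise. Its \emph{mass} is $\sum_{\ell,u}\delta_\ell\mathbf 1[g_u\ge\ell]$. The mass of a member of $\mathcal G^{(k)}$ is the sum of the masses of its components, each multiplied by its scale.

Let $\cH$ consist of the members of $\mathcal G^{(k)}$ of mass at most $1$, and let $T=2^kLm$. There are at most $T$ contexts, and $kL=\Theta(\log^2T/\log\log T)$.

\emph{The bound on $W$.} Follow the all-plus path in a tree shattered with margin $\gamma$. All values are nonnegative, so every threshold satisfies $\theta\ge\gamma$. Consider a node with context $(\ell,u)$ in a copy of scale $a$.

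If $\theta+\gamma\le a\delta_\ell$, this context contributes $a\delta_\ell\ge2\gamma$ to the mass of the hypothesis at the end of the path. It occurs at most once in this way, since at a second occurrence no hypothesis could take the minus branch. So there are at most $1/(2\gamma)$ such nodes.

If $\theta+\gamma>a\delta_\ell$, then $a\ge2\gamma$ and the plus branch determines the champion of the copy. This happens at most once per copy, so there are at most $1/\gamma$ such nodes. Hence $W(\cH)\le2$.

\emph{One copy.} Draw $v$ uniformly. Draw the other heights independently, with $\Pr[g_u\ge\ell]=A^{-\ell}$. Present all contexts in lexicographic order, and fix a deterministic learner. Call round $(\ell,u)$ a \emph{probe} of $u$, of weight $w_\ell$, if $g_u\ge\ell-1$ and the guess exceeds $\delta_\ell$. A probe is \emph{early} if the total weight of the probes so far, including itself, is at most $1/4$.

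Compare this with a null experiment, with law $\Pr_0$, that has no champion and $m$ independent heights. Let $E_{\ell,u}$ be the event that round $(\ell,u)$ is the first probe of $u$ and is early. Fix the other heights and suppose $g_u\ge\ell-1$. Before round $(\ell,u)$, and as long as $u$ has not been probed, the null run coincides with the run in which $v=u$. Therefore $\Pr[E_{\ell,u}\mid v=u]=A^{\ell-1}\Pr_0[E_{\ell,u}]$, and
\[
\Pr[v\text{ has an early probe}]=\sum_{\ell,u}w_\ell\,{\Pr}_0[E_{\ell,u}]\le1/4 .
\]

Let $U$ be the total weight of the early probes $(\ell,u)$ with $u\ne v$ and $g_u\ge\ell$. Given $v$ and the true values in all earlier rounds, a probe of $u\ne v$ has $g_u\ge\ell$ with probability $1/A$. So $\E U\le1/(4A)\le1/32$.

Suppose $v$ has no early probe. If $v$ is never probed, the loss is at least $L/2$. Otherwise some probe is not early, so the early probes have total weight at least $1/4-1/A\ge1/8$. Each of them that is not counted in $U$ meets the value $0$, and costs at least $L$ times its weight. In both cases the loss is at least $L/8-LU$. Hence
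\[
\E\min\{\text{loss},L\}\ge\frac34\cdot\frac L8-\frac L{32}=\frac L{16}.
\]

\emph{All copies.} Draw the copies independently and present them one after another. For a randomized learner, the last bound applies to each copy after rescaling, once we condition on the learner's randomness and on the earlier copies. Truncate the loss on a copy of scale $a$ at $aL$. The sum of the truncated losses is at most $kL$, and its expectation is at least $kL/16$.

The expected mass of one unscaled copy is at most $\sum_\ell\delta_\ell(mA^{-\ell}+1)\le2L^2/A$. The total mass thus has expectation at most $2kL^2/A=1/32$, and the target lies outside $\cH$ with probability at most $1/32$. Conditioned on its lying in $\cH$, the expected loss is at least $kL/32$. \hfill\qed

\end{document}
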